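# Dimension-Free Universality of Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Orbanz and Austern showed that a stable estimator computed from augmented data behaves like the same estimator computed from surrogates with matching mean and covariance. With $k$ augmentations per observation in dimension $d$, their error bound carries a factor of order $(kd)^{3/2}$. We prove a bound that contains theirs as a special case. It lowers the factor to $k^{3/2}d$ for sub-Gaussian data and augmentations, and to $kd$ for random sign flips or rotations of any data with six moments. If the estimator has a fourth derivative and stability is measured in trace-type norms, the factor disappears. The coordinates of the data may be arbitrarily dependent. We also prove matching lower bounds. For smooth plug-in estimators, the range of dimensions in which universality is guaranteed grows from $d=o(n^{1/3})$ to the optimal $d=o(n^2)$. The main tool is a version of Lindeberg's method in which the Taylor remainder is estimated along a martingale coupling with a Gaussian.

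## 1. Introduction

Data augmentation replaces each training point by several randomly transformed copies. Copies of the same point are dependent, and in most applications so are the coordinates of each copy. Huang, Orbanz and Austern [9] deal with both forms of dependence at once. They treat the $k$ copies of a $d$-dimensional observation as one block, and apply Lindeberg's method [2, 14] to the $n$ blocks. Their Theorem 1 states that, for an estimator $f$ and a test function $h$,

$$
\big|\mathbb E h(f(\text{augmented data}))-\mathbb E h(f(\text{surrogates}))\big|\;\le\; n k^{3/2}\lambda(n,k)(c_X+c_Z). \tag{1}
$$

Here $\lambda$ measures the first three derivatives of $f$ and $h$, and the moment terms $c_X,c_Z$ are typically of order $d^{3/2}$. The dimension enters through a Cauchy–Schwarz inequality, which the authors describe as crude. Their high-dimensional applications use separate arguments that require independent or locally dependent coordinates.

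Other high-dimensional universality results restrict either the dependence or the estimator. Huang [7] treats general statistics with dependency neighborhoods of size $o((nd)^{1/4})$. Arbitrary dependence between coordinates is allowed in [8], for statistics close to a polynomial. Empirical risk minimizers are covered by [13] and, for logistic regression with augmentation, by [12], provided suitable projections of the data are nearly normal.

We determine how the error depends on the dimension when neither the dependence nor the form of the estimator is restricted.

### 1.1. A non-technical overview

The proof of (1) expands $h\circ f$ along the segment from the origin to a block. That segment has length about $\sqrt{kd}$, and the remainder costs the cube of the length. We instead connect the block to a Gaussian vector that dominates it in convex order. We call the mean and covariance of this Gaussian an *envelope*. The new path permits integration by parts, so the cost depends on the envelope rather than on the length. Envelopes may be random. Every block therefore has one, and the trivial choice gives back (1).

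**Consequences for specific classes.** For sub-Gaussian data and augmentations we obtain the following errors, uniformly in $k$. Each rate in the last column is attained.

| Estimator | Bound from (1) | This article |
|---|---|---|
| Three stable derivatives, $d\le n$ | $d^{3/2}/\sqrt n$ | $d/\sqrt n$ |
| Four stable derivatives, $d\le n$ | $d^{3/2}/\sqrt n$ | $\sqrt{d/n}$ |
| Smooth plug-in estimator, $d\le n^2$ | $d^{3/2}/\sqrt n$ | $1/\sqrt n+\sqrt d/n$ |

**Some key findings.**

**1) Light tails can substitute for independence.** The rate $\sqrt{d/n}$ holds under arbitrary dependence, and cannot be improved even for independent coordinates.

**2) Augmentation can supply the light tails.** Under sign flips or rotations, the moment factor improves by $\sqrt{kd}$ although the data have only six moments.

**3) Moments alone do not suffice.** No finite number of bounded directional moments lowers the exponent $3/2$ in (1).

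**Structure of the article.** Section 2 defines envelopes and stability. Section 3 states the two main theorems, Section 4 the lower bounds, and Section 5 the application to plug-in estimators. Proofs are in the appendices.

## 2. Definitions

**Data and surrogates.** Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$. Let $\phi_{ij}$, for $i\le n$ and $j\le k$, be i.i.d. random maps $\mathbb R^d\to\mathbb R^d$ independent of the data. With $m:=kd$, the $i$th block is

$$
\xi_i:=(\phi_{i1}X_i,\dots,\phi_{ik}X_i)\in\mathbb R^m .
$$

It has mean $\mu$ and covariance $\Sigma$. The surrogates $Z_1,\dots,Z_n$ are i.i.d., independent of the blocks, and have the same mean and covariance. They need not be Gaussian. Write $\xi=(\xi_i)_{i\le n}$, $Z=(Z_i)_{i\le n}$ and

$$
W_i(x):=(\xi_1,\dots,\xi_{i-1},x,Z_{i+1},\dots,Z_n).
$$

**Estimates and test functions.** For $f:\mathbb R^{nm}\to\mathbb R^q$ and $h:\mathbb R^q\to\mathbb R$, we bound

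$$
\Delta:=|\mathbb E h(f(\xi))-\mathbb E h(f(Z))| .
$$

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $D_i^r$ for the $r$th derivative in the $i$th block. Throughout, $h$ is $C^3$ and $\gamma_r:=\sup\|D^rh\|<\infty$ for $r=1,2,3$. The estimator $f$ is $C^3$, or $C^4$ where stated, with derivatives of at most polynomial growth. The growth constants enter no bound. The variables $h(f(W_i(\xi_i)))$ and $h(f(W_i(Z_i)))$ are assumed integrable.

As in [9], $d_{\mathcal H}(f(\xi),f(Z))$ is the supremum of $\Delta$ over all $h$ with $\gamma_1,\gamma_2,\gamma_3\le1$. The letters $c,C$ denote positive absolute constants, and $C_K$ depends only on $K$.

**Envelopes.** The symbols $G,G',G''$ denote independent standard Gaussian vectors. We write $Y\le_{\rm cx}Y'$ if $\mathbb E\psi(Y)\le\mathbb E\psi(Y')$ for all convex $\psi$.

An *envelope* of a random vector $Y$ consists of a random vector $a$ and a random positive semidefinite matrix $\Lambda$, defined jointly with $Y$, such that

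$$
Y-a\le_{\rm cx}\Lambda^{1/2}G\qquad\text{conditionally on }(a,\Lambda),
$$

where $G$ is independent of $(a,\Lambda)$. The envelope is *centered* if $a=\mathbb EY$. Every $Y$ has the *trivial* envelope $(Y,0)$, and a Gaussian surrogate has the envelope $(\mu,\Sigma)$.

A vector $Y$ is *$K$-sub-Gaussian* if $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{K^2\|\theta\|^2/2}$ for all $\theta$. By [16], it then has the envelope $(0,\rho^2K^2I)$, for an absolute constant $\rho\ge1$. A *probe* is a random vector $U\le_{\rm cx}G$ that is independent of the data and surrogates.

**Moment terms.** Fix envelopes $(a_X,\Lambda_X)$ of $\xi_1$ and $(a_Z,\Lambda_Z)$ of $Z_1$, and a reference point $o\in\mathbb R^m$. Set

$$
\kappa(a,\Lambda):=\tfrac16\|a-o\|^3+\|\Lambda\|\big(\|a-o\|+\sqrt{\operatorname{Tr}\Lambda}\big),
$$

and $\kappa_X:=\|\kappa(a_X,\Lambda_X)\|_{L_2}$, $\kappa_Z:=\|\kappa(a_Z,\Lambda_Z)\|_{L_2}$.

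**Norms.** The operator and trace norms of a matrix are $\|\cdot\|_{op}$ and $\|\cdot\|_*$. For a symmetric tensor $T$, let $T[v]$ be the contraction of one index with a vector $v$, and $T[A]$ the contraction of two indices with a matrix $A$. For $T$ of order $1,2,3,4$ respectively, define

$$
\mathsf N(T):=\|T\|,\qquad \|T\|_*,\qquad \mathbb E\|T[G]\|_*,\qquad \sup_{\|A\|_{op}\le1}\|T[A]\|_* .
$$

Let $\mathsf N_\Lambda(T)$ be $\mathsf N$ applied to the tensor $T[\Lambda^{1/2}\,\cdot\,,\dots,\Lambda^{1/2}\,\cdot\,]$. Appendix A shows that, for $T$ of order $r$,

$$
\mathsf N_\Lambda(T)\le w_r\|T\|,\qquad (w_1,w_2,w_3,w_4)=\big(\|\Lambda\|_{op}^{1/2},\ \|\Lambda\|,\ \|\Lambda\|_{op}^{1/2}\|\Lambda\|,\ \|\Lambda\|^2\big). \tag{2}
$$

**Measuring noise stability.** For deterministic $(a,\Lambda)$, define

$$
\alpha_{r,i}(a,\Lambda):=\sup_U\Big\|\sup_{w\in[o,a]\cup[a,a+\Lambda^{1/2}U]}\|D_i^rf(W_i(w))\|\Big\|_{L_6},
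$$

$$
b_{r,i}(\Lambda):=\sup_U\Big\|\sum_{s\le q}\mathsf N_\Lambda\big(D_i^rf_s(W_i(\mu+\Lambda^{1/2}U))\big)\Big\|_{L_3}.
$$

Here $U$ ranges over probes and $[\cdot,\cdot]$ denotes a segment. Both functions are lower semicontinuous by Fatou's lemma, and hence measurable. Averaging over the envelopes gives

$$
\alpha_r:=\max_{i\le n,\;Y\in\{X,Z\}}\|\alpha_{r,i}(a_Y,\Lambda_Y)\|_{L_6},\qquad
b_r:=\max_{i\le n,\;Y\in\{X,Z\}}\|b_{r,i}(\Lambda_Y)\|_{L_3}.
$$

A uniform bound on $\|D_i^rf\|$ bounds $\alpha_r$ for every choice of envelopes. Finally, for a triple $x=(x_1,x_2,x_3)$, write

$$
\lambda(x):=\gamma_3x_1^3+3\gamma_2x_1x_2+\gamma_1x_3 .
$$

## 3. Theoretical results

The first result uses the same derivatives and the same norms as (1).

**Theorem 1 (Main result).** *For any envelopes and any reference point,*

$$
\Delta\;\le\; n\,\lambda(\alpha)\,(\kappa_X+\kappa_Z).
$$

With one more derivative of $f$, the moment factor can be removed. The test function still needs only three derivatives.

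**Theorem 2 (Dimension-free bound).** *Suppose $f$ is $C^4$ and both envelopes are centered. With $\beta_r:=b_r+b_{r+1}$,*

$$
\Delta\;\le\;4n\,\lambda(\beta).
$$

The next result supplies envelopes for common augmentations. It assumes no independence between coordinates.

**Proposition 3 (Envelopes of augmented data).** *Let the surrogates be Gaussian with envelope $(\mu,\Sigma)$, and let $o=\mu$.*

*(i) Suppose $\phi_{11}$ flips the signs of the coordinates independently and uniformly, or is a Haar orthogonal matrix. If $M^6:=d^{-1}\sum_l\mathbb EX_{1l}^6<\infty$, then $\xi_1$ has a centered envelope with*

$$
\kappa_X+\kappa_Z\le3M^3kd .
$$

*(ii) Suppose one of the following holds:*

- *$X_1$ is $K$-sub-Gaussian and $\phi_{11}x=Ax+\eta$, where $A$ is a random matrix with $\|A\|_{op}\le1$, and $\eta$ is $K$-sub-Gaussian and independent of $A$.*
- *$\mathbb E[\phi_{11}X_1|X_1]-\mathbb E[\phi_{11}X_1]$ is $K$-sub-Gaussian, and so is $\phi_{11}X_1-\mathbb E[\phi_{11}X_1|X_1]$ conditionally on $X_1$.*

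*Then $\xi_1$ has a centered envelope such that, for $\Lambda\in\{\Lambda_X,\Sigma\}$,*

$$
\|\Lambda\|_{op}\le CK^2k,\qquad\|\Lambda\|\le CK^2k\sqrt d,\qquad \kappa_X+\kappa_Z\le CK^3k^{3/2}d .
$$

Case (ii) includes random crops, permutations and noise injection. Combining it with the theorems gives the exact worst-case rates for estimators that are as stable as a smooth function of a normalized sum.

**Corollary 4 (Convergence in $d_{\mathcal H}$).** *Assume the setting of Proposition 3(ii), with $q=1$ and $d\le n$. Suppose $\|D_i^rf\|\le(nk)^{-r/2}$ everywhere, for all $i\le n$ and $1\le r\le r_0$. Then*

$$
d_{\mathcal H}(f(\xi),f(Z))\le C_K\frac d{\sqrt n}\quad\text{if }r_0=3,\qquad
d_{\mathcal H}(f(\xi),f(Z))\le C_K\sqrt{\frac dn}\quad\text{if }r_0=4 .
$$

*For $K=2$ and all $n$, $k$ and $d\le n$, both rates are attained up to an absolute constant.*

**Remark 1 (Comments on the main theorems).**

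*(i) Theorem 1 contains (1).* Take trivial envelopes and $o=0$. Then $\alpha_r$ is at most the stability coefficient of [9]. By Jensen's inequality, $\kappa_X=\frac16(\mathbb E\|\xi_1\|^6)^{1/2}\le k^{3/2}c_X$, and $\kappa_Z=k^{3/2}c_Z$. In this case the proof uses only Taylor's theorem, so it also applies to the thrice differentiable functions on convex domains considered in [9].

*(ii) Where derivatives are evaluated.* For a nontrivial envelope, $\alpha_r$ involves points off the segments used in [9]. Proposition 6(ii) shows that this cannot be avoided.

*(iii) The role of the dimension.* In Theorem 2, $k$ and $d$ enter only through the norms $\mathsf N_\Lambda$. These can grow with $d$, though no faster than (2) allows. Proposition 5 shows that such growth reflects an actual error.

**Remark 2 (Related work).** Convex domination of sub-Gaussian vectors is due to van Handel [16], building on work of Talagrand and of J. Liu. The coupling we use was constructed by Hua, Song and Tudose [6] to solve Talagrand's convexity problem. The closest work in method is that of Chen and Sanz-Alonso [4], who combine this coupling with bounded Stein kernels [5] to prove concentration of sample moment tensors. We apply these ingredients to general smooth functions, which is what Lindeberg's method requires. Our results do not subsume [12, 13], which use approximate normality of projections to handle Taylor remainders that are not small.

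## 4. Optimality of the bounds

In this section $k=1$, the augmentation is the identity, the surrogates are Gaussian, $h(y)=y$, and

$$
f(x_1,\dots,x_n)=\textstyle\sum_{i\le n}g(x_i).
$$

Theorem 2 then reads $\Delta\le4n\beta_3$. This is sharp for every quartic polynomial and every deterministic envelope. In particular, the fourth derivative cannot be omitted.

**Proposition 5.** *For every positive semidefinite $\Lambda$ and every polynomial $g$ of degree at most four, there is a law of $X_1$ such that $X_1$ and $Z_1$ both have the envelope $(0,\Lambda)$, and $\Delta\ge cn\beta_3$.*

Our improvement of (1) uses the full tail behavior of the blocks, and derivatives of $f$ away from the segments $[0,\xi_i]$ and $[0,Z_i]$. Both are needed.

**Proposition 6.** *(i) Let $p\ge2$ be an integer and $d\ge2$ a power of two with $d\ge16p\log d$. There are a vector $X_1\in\{\pm1\}^d$ whose mixed moments up to order $p$ are those of independent uniform signs, and a smooth $g$, such that*

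$$
\Delta\;\ge\; c\,n\,\frac{d^{3/2}}{p\log d}\,\sup\|D^3g\|\;>\;0 .
$$

*(ii) Let $d\ge20$ and let $X_1$ be uniform on $\{\pm1\}^d$. There is a $g$ with $\Delta\ge cnd^{3/2}\alpha_3>0$, where $\alpha_3$ is computed for the trivial envelopes and $o=0$.*

## 5. Plug-in estimators

Consider a rescaled function of the augmented average,

$$
f(x_{11},\dots,x_{nk})=\sqrt n\,g\Big(\frac1{nk}\sum_{i,j}x_{ij}\Big),\qquad \sup\|D^rg\|\le1\quad\text{for }r=1,\dots,4, \tag{3}
$$

where $g:\mathbb R^d\to\mathbb R$ is $C^4$. Functions of high-dimensional averages are also studied in [8, 10]. For the class (3), the bound (1) is of order $d^{3/2}/\sqrt n$.

**Proposition 7.** *Let $\phi_{11}X_1-\mathbb E[\phi_{11}X_1]$ be $K$-sub-Gaussian, let the surrogates be Gaussian, and let $f$ satisfy (3). If $d\le n^2$, then*

$$
d_{\mathcal H}(f(\xi),f(Z))\le C_K\Big(\frac1{\sqrt n}+\frac{\sqrt d}n\Big).
$$

*Conversely, for $K=2$, all $k$ and $d$, and all $n\ge C$, there is an example in which the distance is at least $c\min\{1,\,n^{-1/2}+\sqrt d/n\}$.*

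Universality thus holds uniformly over this class if and only if $d=o(n^2)$. The rate is $n^{-1/2}$ throughout the proportional regime $d=O(n)$. The result also covers $n\ll d\ll n^2$, where the augmented average can be far from its mean in Euclidean norm.

# Appendices

Appendix A collects auxiliary tools. Appendix B proves Theorems 1 and 2. Appendix C proves the results of Section 4. Appendix D proves Proposition 3, Corollary 4 and Proposition 7.

## Appendix A. Auxiliary results

### A.1. Known results

**(F1)** [16, Theorem 1.1]. There is an absolute constant $\rho\ge1$ such that every $1$-sub-Gaussian $Y$ satisfies $Y\le_{\rm cx}\rho G$.

**(F2)** [6, Proposition 3.3]. Let $U$ be finitely supported, with $U\le_{\rm cx}(1-\varepsilon)G$ for some $\varepsilon\in(0,1)$. Then $U$ and $G$ can be coupled so that $\mathbb E[G|U]=U$, and so that the law of $G$ given each value of $U$ has a smooth, positive, log-concave density with respect to $\mathcal N(0,I)$.

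**(F3)** [1, Theorem 11]. A law with such a density is the image of $\mathcal N(0,I)$ under a $1$-Lipschitz map.

**(F4)** (Gaussian covariance identity, see e.g. [3].) Let $u,v$ be locally Lipschitz with gradients of polynomial growth, and let $G_s:=sG+\sqrt{1-s^2}\,G'$. Then

$$
\operatorname{Cov}[u(G),v(G)]=\int_0^1\mathbb E\langle\nabla u(G),\nabla v(G_s)\rangle\,ds .
$$

**(F5)** [15, Theorem 2.2]. Let $F$ be a $C^1$ map into a finite-dimensional normed space $E$, with derivative of polynomial growth. Then

$$
\mathbb E\|F(G)-\mathbb EF(G)\|_E\le\tfrac\pi2\,\mathbb E\|DF(G)[G']\|_E .
$$

### A.2. Comparison of norms

Hölder's inequality for Schatten norms gives

$$
\|\Lambda^{1/2}H\Lambda^{1/2}\|_*\le\|\Lambda\|\,\|H\|,\qquad \|\Lambda^{1/2}A\Lambda^{1/2}\|\le\|\Lambda\|\,\|A\|_{op}.
$$

Together with $\mathbb E\|T[\Lambda^{1/2}G]\|^2\le\|\Lambda\|_{op}\|T\|^2$ and $\|T[B]\|\le\|T\|\|B\|$, this proves (2).

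For a unit vector $v$, conditioning on $\langle v,G\rangle$ and applying Jensen's inequality gives $\mathbb E\|T[G]\|_*\ge\sqrt{2/\pi}\,\|T[v]\|_*$. Hence, for $T$ of order three and $\|A\|_{op}\le1$,

$$
\|T[A]\|=\sup_{\|v\|=1}\langle T[v],A\rangle\le\sqrt{\pi/2}\;\mathsf N(T). \tag{4}
$$

### A.3. Smooth functions of a probe

**Lemma 8.** *Let $E$ be a finite-dimensional normed space. Let $F:\mathbb R^m\to E$ be a random $C^2$ function whose derivatives almost surely have polynomial growth. Take $G$, $G'$ and all probes independent of $F$, and set*

$$
M_F(y):=\sup_{\|A\|_{op}\le1}\|D^2F(y)[A]\|_E,\qquad \Theta:=\sup_{V\text{ probe}}\mathbb EM_F(V).
$$

*Then every probe $U$ satisfies*

*(i) $\;\mathbb E\big\|\mathbb E[F(U)\,|\,F]-F(0)\big\|_E\le\Theta$,*

*(ii) $\;\mathbb E\|F(U)-F(0)\|_E\le\frac\pi2\,\mathbb E\|DF(G)[G']\|_E+\Theta$.*

*Proof. Step 1: Lipschitz images of a Gaussian.* Fix $F$. Let $S:\mathbb R^m\to\mathbb R^m$ be $1$-Lipschitz, with Jacobian $J$. Put $x:=\mathbb ES(G)$ and $Y:=S(G)-x$. Since $Y$ is centered, (F4) gives

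$$
\mathbb E\,DF(x+tY)[Y]=\sum_{l\le m}\operatorname{Cov}\big[\partial_lF(x+tY),S_l(G)\big]
=t\int_0^1\mathbb E\,D^2F(x+tY)\big[J(G)J(G_s)^\top\big]\,ds .
$$

The matrix $J(G)J(G_s)^\top$ has operator norm at most one. Integrating over $t\in[0,1]$ yields

$$
\|\mathbb EF(x+Y)-F(x)\|_E\le\int_0^1t\,\mathbb EM_F(x+tY)\,dt. \tag{5}
$$

*Step 2: Finitely supported probes.* Let $U$ be as in (F2), and take the coupling $(U,G)$ given there, independently of $F$. By (F3), inequality (5) applies conditionally on $U$, with $x=U$ and $Y=G-U$. By convexity, $(1-t)U+tG$ is again a probe. Therefore

$$
\mathbb E\big\|\mathbb E[F(G)|U,F]-F(U)\big\|_E\le\int_0^1t\,\mathbb EM_F((1-t)U+tG)\,dt\le\Theta/2 .
$$

Taking $S$ to be the identity in (5) gives likewise $\mathbb E\|\mathbb E[F(G)|F]-F(0)\|_E\le\Theta/2$. These two bounds imply (i). For (ii), we also need

$$
\mathbb E\big\|\mathbb E[F(G)|U,F]-\mathbb E[F(G)|F]\big\|_E\le\mathbb E\big\|F(G)-\mathbb E[F(G)|F]\big\|_E\le\tfrac\pi2\,\mathbb E\|DF(G)[G']\|_E ,
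$$

which follows from Jensen's inequality and (F5). Adding the three bounds proves (ii).

*Step 3: General probes.* Choose increasing finite $\sigma$-fields $\mathcal F_j$ that generate $\sigma(U)$, and put $U_j:=(1-1/j)\,\mathbb E[U|\mathcal F_j]$ for $j\ge2$. Step 2 applies to $U_j$, and $U_j\to U$ almost surely. All moments of $\|U_j\|$ are bounded by those of $\|G\|$, so $\mathbb E[F(U_j)|F]\to\mathbb E[F(U)|F]$ almost surely. Both claims now follow from Fatou's lemma. ∎

## Appendix B. Proof of the main results

### B.1. Proof overview

We replace one block at a time. As in [9], moment matching cancels the quadratic Taylor polynomial. Lemma 8(i) then bounds the remainder by the oscillation of the Hessian in trace norm, with no dependence on the length of the block. Theorem 1 follows by estimating this oscillation with the mean value theorem. Theorem 2 follows by estimating it with Lemma 8(ii).

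### B.2. The replacement step

Let $u_i:=h\circ f\circ W_i$, a random function on $\mathbb R^m$. Let $R_i$ be $u_i$ minus its second-order Taylor polynomial at $o$. For deterministic $(a,\Lambda)$, put

$$
e_i(a,\Lambda):=\mathbb E|R_i(a)|+\sup_{U\text{ probe}}\mathbb E\,\mathsf N_\Lambda\big(D^2u_i(a+\Lambda^{1/2}U)-D^2u_i(o)\big).
$$

**Lemma 9.** $\;\Delta\le\sum_{i\le n}\big(\mathbb E\,e_i(a_X,\Lambda_X)+\mathbb E\,e_i(a_Z,\Lambda_Z)\big)$.

*Proof.* Telescoping gives $\Delta\le\sum_i|\mathbb Eu_i(\xi_i)-\mathbb Eu_i(Z_i)|$. We may take $\xi_i$, $Z_i$ and their envelopes independent of $u_i$. Given $u_i$, the quadratic polynomial $u_i-R_i$ has the same expectation at $\xi_i$ and at $Z_i$. The $i$th summand is therefore at most

$$
\mathbb E\big|\mathbb E[R_i(\xi_i)|u_i]\big|+\mathbb E\big|\mathbb E[R_i(Z_i)|u_i]\big| .
$$

Consider the first term, and condition further on the envelope $(a,\Lambda)$ of $\xi_i$. By Jensen's inequality this can only increase the term.

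The distance to the range of $\Lambda$ is a convex function, so $\xi_i-a$ lies in that range almost surely. Hence $\xi_i=a+\Lambda^{1/2}U$ with $U:=(\Lambda^{1/2})^\dagger(\xi_i-a)$. If $P$ is the orthogonal projection onto the range, then $U\le_{\rm cx}PG\le_{\rm cx}G$. So $U$ is conditionally a probe.

Apply Lemma 8(i) to $F(y):=R_i(a+\Lambda^{1/2}y)$. By duality of the operator and trace norms,

$$
M_F(y)=\mathsf N_\Lambda\big(D^2u_i(a+\Lambda^{1/2}y)-D^2u_i(o)\big).
$$

Since $F(0)=R_i(a)$, the conditional term is at most $e_i(a,\Lambda)$. The same argument applies to $Z_i$. ∎

### B.3. Proof of Theorem 1

Fix $i$, $a$ and $\Lambda$. For a probe $U$, let $Q_U$ be the supremum of $\|D^3u_i\|$ over $[o,a]\cup[a,a+\Lambda^{1/2}U]$. The chain rule gives

$$
\|D^3u_i\|\le\gamma_3\|D_if\|^3+3\gamma_2\|D_if\|\|D_i^2f\|+\gamma_1\|D_i^3f\| .
$$

By Hölder's inequality, $\|Q_U\|_{L_2}\le\lambda_i(a,\Lambda):=\lambda\big((\alpha_{r,i}(a,\Lambda))_{r\le3}\big)$.

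Taylor's theorem gives $|R_i(a)|\le\frac16\|a-o\|^3Q_U$. By (2) and the mean value theorem,

$$
\mathsf N_\Lambda\big(D^2u_i(a+\Lambda^{1/2}U)-D^2u_i(o)\big)\le\|\Lambda\|\big(\|a-o\|+\|\Lambda^{1/2}U\|\big)Q_U .
$$

Convex domination implies $\mathbb E\|\Lambda^{1/2}U\|^2\le\operatorname{Tr}\Lambda$. The Cauchy–Schwarz inequality therefore yields

$$
e_i(a,\Lambda)\le\kappa(a,\Lambda)\,\lambda_i(a,\Lambda).
$$

Another use of Hölder's inequality shows $\|\lambda_i(a_X,\Lambda_X)\|_{L_2}\le\lambda(\alpha)$. Thus $\mathbb Ee_i(a_X,\Lambda_X)\le\kappa_X\lambda(\alpha)$, and likewise for $Z$. Lemma 9 completes the proof. ∎

### B.4. Proof of Theorem 2

Take $o=\mu$, so that $R_i(a)=0$. Fix $i$ and $\Lambda$, and write

$$
F(y):=f(W_i(\mu+\Lambda^{1/2}y)),\qquad \nu_r(y):=\sum_{s\le q}\mathsf N(D^rF_s(y)),\qquad B_r:=b_{r,i}(\Lambda).
$$

Then $\|\nu_r(V)\|_{L_3}\le B_r$ for every probe $V$, including $V=0$ and $V=G$. By Hölder's inequality, the expectation of a product of up to three such factors is at most the product of the corresponding $B_r$.

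We have $e_i(\mu,\Lambda)=\sup_U\mathbb E\|H(U)-H(0)\|_*$, where

$$
H:=D^2(h\circ F)=\sum_{s,t}\partial_{st}h(F)\,P_{st}+\sum_s\partial_sh(F)\,D^2F_s,\qquad P_{st}:=\nabla F_s\nabla F_t^\top .
$$

Since $\sum_{s,t}\|P_{st}\|_*=\nu_1^2$, adding and subtracting terms gives

$$
\begin{aligned}
\|H(U)-H(0)\|_*\le{}&\big(\gamma_3\nu_1(0)^2+\gamma_2\nu_2(0)\big)\sum_s|F_s(U)-F_s(0)|\\
&+\gamma_2\sum_{s,t}\|P_{st}(U)-P_{st}(0)\|_*+\gamma_1\sum_s\|D^2F_s(U)-D^2F_s(0)\|_* .
\end{aligned}
$$

We bound the expectation of each term by Lemma 8(ii).

*First term.* Apply the lemma to the random function $(\gamma_3\nu_1(0)^2+\gamma_2\nu_2(0))F$, with the $\ell_1$ norm on $\mathbb R^q$. Since $\mathbb E|\langle v,G'\rangle|=\sqrt{2/\pi}\,\|v\|$, the expectation is at most

$$
(\gamma_3B_1^2+\gamma_2B_2)\big(\sqrt{\pi/2}\,B_1+B_2\big).
$$

*Second term.* Apply the lemma to the family $(P_{st})$, normed by the sum of the trace norms. Its derivatives are

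$$
DP_{st}[G']=(D^2F_s\,G')\nabla F_t^\top+\nabla F_s(D^2F_t\,G')^\top,
$$

$$
D^2P_{st}[A]=D^3F_s[A]\,\nabla F_t^\top+D^2F_s(A+A^\top)D^2F_t+\nabla F_s\,D^3F_t[A]^\top .
$$

Averaging over $G'$ alone, $\|D^2F_s\,G'\|$ has mean at most $\|D^2F_s\|\le\|D^2F_s\|_*$. The first family thus has mean norm at most $2\nu_1\nu_2$. By (4), the second has norm at most $\sqrt{2\pi}\,\nu_1\nu_3+2\nu_2^2$ when $\|A\|_{op}\le1$. The expectation of the second term is therefore at most

$$
\gamma_2\big(\pi B_1B_2+\sqrt{2\pi}\,B_1B_3+2B_2^2\big).
$$

*Third term.* Apply the lemma to the family $(D^2F_s)$, again normed by the sum of the trace norms. By the definition of $\mathsf N$, the expectation is at most $\gamma_1(\frac\pi2B_3+B_4)$.

Adding the three bounds gives

$$
e_i(\mu,\Lambda)\le2\lambda(B_1+B_2,\;B_2+B_3,\;B_3+B_4).
$$

By the inequalities of Hölder and Minkowski, the expectation over $\Lambda_X$ or $\Lambda_Z$ is at most $2\lambda(\beta)$. Lemma 9 completes the proof. ∎

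## Appendix C. Proofs for Section 4

Throughout this appendix, $\Delta=n|\mathbb Eg(X_1)-\mathbb Eg(Z_1)|$.

### C.1. Proof of Proposition 5

Replacing $g$ by $g(\Lambda^{1/2}\,\cdot)$, we may assume $\Lambda=I$. Put $p:=g(\cdot/\sqrt3)$, $T_3:=D^3p(0)$ and $T_4:=D^4p$. Define

$$
H:=D^2p(G)-\mathbb ED^2p(G)=T_3[G]+\tfrac12\big(T_4[G,G]-T_4[I]\big),\qquad\Omega:=\mathbb E\|H\|_* .
$$

*Step 1: An upper bound on $\beta_3$.* The map $y\mapsto\mathsf N(T_4[y])^3$ is convex, so its expectation over probes is largest at $G$. The $L_3$ and $L_1$ norms of a seminorm of a Gaussian vector are comparable [11, Corollary 3.2]. Hence

$$
b_3\le C\big(\mathbb E\|T_3[G]\|_*+\mathbb E\|T_4[G,G']\|_*\big).
$$

Replacing $G$ by $-G$ separates the odd and even parts of $H$. This gives $\mathbb E\|T_3[G]\|_*\le\Omega$ and $\mathbb E\|T_4[G,G]-T_4[I]\|_*\le2\Omega$. With $G_\pm:=(G\pm G')/\sqrt2$, we have

$$
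2T_4[G,G']=T_4[G_+,G_+]-T_4[G_-,G_-],
$$

so $\mathbb E\|T_4[G,G']\|_*\le2\Omega$. Since $b_4=9\,\mathsf N(T_4)$, we obtain $\beta_3\le C(\Omega+\mathsf N(T_4))$.

*Step 2: A family of laws.* Let $\Gamma$ be a random symmetric matrix with $0\preceq\Gamma\preceq2I$ and $\mathbb E\Gamma=I$. It may depend on $G$, but $(G,\Gamma)$ is independent of $(G',G'')$. Put

$$
X_\Gamma:=(G+\Gamma^{1/2}G')/\sqrt3 .
$$

Adding the conditionally centered vector $(2I-\Gamma)^{1/2}G''/\sqrt3$ produces a standard Gaussian. Thus $X_\Gamma$ has the envelope $(0,I)$. Its covariance is $\frac23I$, so its Gaussian surrogate is $X_I$. Because $p$ has degree at most four,

$$
\mathbb Eg(X_\Gamma)=\mathbb E\Big[p(G)+\tfrac12\langle D^2p(G),\Gamma\rangle+\tfrac18T_4[\Gamma,\Gamma]\Big]. \tag{6}
$$

*Step 3: Choice of $\Gamma$.* Let $S$ be the matrix sign of $H$, and $A:=(S-\mathbb ES)/2$. Then $\|A\|_{op}\le1$ and $\mathbb EA=0$. By (6),

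$$
\mathbb Eg(X_{I+A})-\mathbb Eg(X_{I-A})=\mathbb E\langle H,A\rangle=\Omega/2 .
$$

One of these two laws therefore has $\Delta\ge n\Omega/4$.

Next, let $A$ be a deterministic symmetric matrix with $\|A\|_{op}\le1$, and let $\varepsilon$ be an independent uniform sign. For $\Gamma=I+\varepsilon A$, (6) gives $\Delta=n|T_4[A,A]|/8$. By polarization, some such $A$ has $|T_4[A,A]|\ge\mathsf N(T_4)/2$. By Step 1, one of the three laws satisfies $\Delta\ge cn\beta_3$. ∎

### C.2. Proof of Proposition 6

*(i)* We use the classical construction of $p$-wise independent signs. Draw a uniform polynomial of degree less than $p$ over the field with $d$ elements. Evaluate it at all $d$ points, and apply a fixed balanced map to $\{\pm1\}$. The resulting vector $X_1$ has $p$-wise independent uniform coordinates, and its support $V$ has at most $d^p$ points.

Define

$$
L(x):=\max_{v\in V}\frac{\langle v,x\rangle}{\sqrt d},\qquad g(x):=\mathbb EL(x+\sigma G),\qquad 1+\sigma^2:=\frac d{8p\log d}.
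$$

By assumption, $\sigma^2\ge d/(16p\log d)$. Jensen's inequality gives $g(X_1)\ge L(X_1)=\sqrt d$. The Gaussian maximal inequality gives

$$
\mathbb Eg(Z_1)=\sqrt{1+\sigma^2}\;\mathbb EL(G)\le\sqrt{(1+\sigma^2)\,2p\log d}=\sqrt d/2 .
$$

Hence $\Delta\ge n\sqrt d/2$.

Integration by parts shows $D^3g(x)=\sigma^{-2}\,\mathbb E[\nabla L(x+\sigma G)\otimes(GG^\top-I)]$. For symmetric $A$ we have $\mathbb E\langle A,GG^\top-I\rangle^2=2\|A\|^2$. By duality, every real random variable $Y$ satisfies $\|\mathbb E[Y(GG^\top-I)]\|^2\le2\mathbb EY^2$. Apply this to each coordinate of $\nabla L$ and use $\|\nabla L\|\le1$. The result is $\|D^3g\|\le\sqrt2/\sigma^2$, which proves the claim.

*(ii)* For $v\in\{\pm1\}^d$, let $t_v(x):=\langle v,x\rangle/\sqrt d$, and let $r_v(x)$ be the distance from $x$ to the line $\mathbb Rv$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,\frac12]$ and zero on $[1,\infty)$. Set

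$$
g(x):=d^{-1/2}\sum_v\big(t_v(x)-\sqrt d/2\big)_+^4\;\chi\big(r_v(x)^2/\varepsilon^2\big).
$$

For small $\varepsilon$, the summands have disjoint supports, and $g=d^{-1/2}(t_v-\sqrt d/2)_+^4$ near $[0,v]$. Therefore $g(X_1)=d^{3/2}/16$, and the supremum of $\|D^3g\|$ on $[0,X_1]$ is $12$.

Now keep $d$ fixed and let $\varepsilon\to0$. We have $0\le g(x)\le\|x\|^4$ and $\|D^3g(x)\|=O(\varepsilon^{-3})(1+\|x\|)^4$. The segment $[0,Z_1]$ meets the support of $g$ only if $Z_1/\|Z_1\|$ is within $O(\varepsilon)$ of some $v/\sqrt d$. This event is independent of $\|Z_1\|$ and has probability $O(\varepsilon^{d-1})$. Hence $\mathbb Eg(Z_1)\to0$, and

$$
\mathbb E\sup_{[0,Z_1]}\|D^3g\|^6=O(\varepsilon^{d-19})\to0 .
$$

For small $\varepsilon$, we thus have $\alpha_3=12$ and $\Delta\ge nd^{3/2}/32$. ∎

## Appendix D. Derivation of examples

### D.1. Proof of Proposition 3

*(i)* Condition on $X_1$. For a scalar standard Gaussian, $\mathbb E[G\,|\operatorname{sign}G]=\sqrt{2/\pi}\operatorname{sign}G$. In $\mathbb R^d$, the conditional mean of $G$ given its direction is that direction times $\mathbb E\|G\|$, and $\mathbb E\|G\|\ge\sqrt{2d/\pi}$. By Jensen's inequality, $\xi_1$ has the envelope $(0,\Lambda)$ with

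$$
\Lambda=\tfrac\pi2\,I_k\otimes\operatorname{diag}(X_{1l}^2)\quad\text{(sign flips)},\qquad \Lambda=\tfrac\pi{2d}\|X_1\|^2I_{kd}\quad\text{(rotations)}.
$$

Put $m_j:=d^{-1}\sum_l|X_{1l}|^j$. In both cases, the power mean inequality gives

$$
\|\Lambda\|\sqrt{\operatorname{Tr}\Lambda}\le(\pi/2)^{3/2}kd\sqrt{m_2m_4}\le2kd\sqrt{m_6}.
$$

Thus $\kappa_X\le2M^3kd$. Since $\Sigma=\frac2\pi\mathbb E\Lambda$, we also have $\kappa_Z\le kd\sqrt{\mathbb Em_2\,\mathbb Em_4}\le M^3kd$.

*(ii)* In the first case, condition on the $k$ matrices $A$ used in the block, and stack them into $L\in\mathbb R^{kd\times d}$. In the second, let $L$ be a stack of $k$ identity matrices. The copies are independent given $X_1$, so in both cases

$$
\mathbb E\big[e^{\langle\theta,\xi_1-\mu\rangle}\,\big|\,L\big]\le\exp\big(K^2\,\theta^\top(LL^\top+I)\theta/2\big).
$$

By (F1), $\Lambda_X:=\rho^2K^2(LL^\top+I)$ defines a centered envelope. The matrix $LL^\top$ has rank at most $d$ and operator norm at most $k$. This gives the stated bounds on $\|\Lambda_X\|_{op}$ and $\|\Lambda_X\|$, as well as $\operatorname{Tr}\Lambda_X\le2\rho^2K^2kd$. The same bounds hold for $\Sigma$, because convex domination implies $0\preceq\Sigma\preceq\mathbb E\Lambda_X$. The bound on $\kappa_X+\kappa_Z$ follows. ∎

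### D.2. Proof of Corollary 4

*Upper bounds.* For $r_0=3$ we have $\lambda(\alpha)\le5(nk)^{-3/2}$, and Theorem 1 gives the claim. For $r_0=4$, inequality (2) and Proposition 3(ii) bound $b_1,\dots,b_4$ by $C_K$ times

$$
n^{-1/2},\qquad \sqrt d\,n^{-1},\qquad \sqrt d\,n^{-3/2},\qquad d\,n^{-2},
$$

respectively. Since $d\le n$, this yields $\lambda(\beta)\le C_K\sqrt d\,n^{-3/2}$. Now apply Theorem 2.

*Lower bounds.* Take identity augmentations, $h(y)=y$ and $f=\sum_ig(\bar x_i)$, where $\bar x_i$ is the average of the $k$ copies in block $i$. Then $\|D_i^rf\|=k^{-r/2}\|D^rg\|$, so we need $\|D^rg\|\le n^{-r/2}$.

For $r_0=3$, let $X_1$ be $0$ or $\sqrt2G$ with equal probability. It is $2$-sub-Gaussian with covariance $I$. For $g_0(x):=\exp(-\|x\|^2/d)$, the chain rule gives

$$
\|Dg_0\|,\ \|D^2g_0\|\le Cd^{-1/2},\qquad \|D^3g_0\|\le C/d .
$$

Since $d\le n$, the function $g:=c\,d\,n^{-3/2}g_0$ is admissible. Put $\varphi(s):=\mathbb Eg_0(\sqrt sG)=(1+2s/d)^{-d/2}$. On $[0,2]$ we have $\varphi''\ge e^{-2}/25$, so

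$$
\mathbb Eg_0(X_1)-\mathbb Eg_0(G)=\tfrac12\big(\varphi(0)+\varphi(2)\big)-\varphi(1)\ge c .
$$

Hence $\Delta\ge cd/\sqrt n$.

For $r_0=4$, let $\zeta$ equal $2$ with probability $\frac15$ and $-\frac12$ otherwise. It is $2$-sub-Gaussian, with variance one and $\mathbb E\zeta^3=\frac32$. Let the coordinates of $X_1$ be independent copies of $\zeta$, and take

$$
g(x):=d^{-1/2}\sum_l\sin(x_l/\sqrt n).
$$

This function is admissible for every $r$, and $\mathbb Eg(G)=0$. Taylor's theorem gives

$$
|\mathbb E\sin(\zeta/\sqrt n)|\ge\Big(\tfrac14-\tfrac{\mathbb E|\zeta|^5}{120}\Big)n^{-3/2}\ge\tfrac16n^{-3/2}.
$$

Hence $\Delta\ge\frac16\sqrt{d/n}$. ∎

### D.3. Proof of Proposition 7

*Upper bound.* The estimator depends on each block only through its average. By Jensen's inequality, the centered block average is $K$-sub-Gaussian. Its Gaussian surrogate then has covariance at most $K^2I_d$. Both therefore have a centered envelope with $\Lambda=\rho^2K^2I_d$.

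Apply Theorem 2 to the block averages, with $k=1$. The $r$th derivative has norm at most $n^{1/2-r}$. By (2), $b_1,\dots,b_4$ are at most $C_K$ times

$$
n^{-1/2},\qquad \sqrt d\,n^{-3/2},\qquad \sqrt d\,n^{-5/2},\qquad d\,n^{-7/2},
$$

respectively. For $d\le n^2$, it follows that $\beta_1\le C_Kn^{-1/2}$, $\beta_2\le C_K\sqrt d\,n^{-3/2}$ and $\beta_3\le C_K\sqrt d\,n^{-5/2}$. Hence $4n\lambda(\beta)\le C_K(n^{-1/2}+\sqrt d/n)$.

*Lower bound.* Use identity augmentations. By ignoring coordinates, we may assume $d\le n^2$. We give one example with distance at least $cn^{-1/2}$ and, for $d\ge2$, another with distance at least $c\sqrt d/n-Cn^{-1/2}$. The larger of the two is at least a constant multiple of $n^{-1/2}+\sqrt d/n$.

*Example 1.* Let $g(x)=x_1$, let the first coordinate of $X_1$ be distributed as $\zeta$ in Appendix D.2, and set the other coordinates to zero. Take $h=\sin$. The expectation under the surrogates is zero. Under the data, it is

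$$
\operatorname{Im}\big(\mathbb Ee^{\mathrm i\zeta/\sqrt n}\big)^n=-\frac{e^{-1/2}}{4\sqrt n}+O(1/n).
$$

*Example 2.* Put $\ell:=d-1$ and $\delta:=\sqrt\ell/n\le1$. Let

$$
X_i:=(\varepsilon_i,\sqrt{1+\varepsilon_i}\,G_i),
$$

with independent uniform signs $\varepsilon_i$ and standard Gaussians $G_i\in\mathbb R^\ell$. This vector is $2$-sub-Gaussian with covariance $I_d$.

Choose a smooth $\psi$ supported in $[-1,11]$ with $\psi(t)=t$ on $[0,10]$. For $x=(x_1,x')$, set

$$
g(x):=c_0\big(x_1+\psi(\|x'\|^2/\sqrt\ell)\big).
$$

Where $\|x'\|^2/\sqrt\ell\le11$, this quadratic has gradient of norm at most $2\sqrt{11}$ and Hessian of norm $2$. So (3) holds for a small absolute constant $c_0\le1$.

Let $S:=n^{-1/2}\sum_i\varepsilon_i$. Given the signs, the last $\ell$ coordinates of the sample mean are Gaussian with covariance $n^{-1}(1+S/\sqrt n)I$. Therefore

$$
f(\xi)/c_0=S+\sqrt n\,\psi(Q),\qquad Q=\Big(1+\frac S{\sqrt n}\Big)\frac{\chi^2_\ell}{n\sqrt\ell},
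$$

with $\chi^2_\ell$ independent of $S$. Since $0\le1+S/\sqrt n\le2$,

$$
Q=\delta+\delta S/\sqrt n+Q',\qquad\|Q'\|_{L_2}\le2\sqrt2/n .
$$

The difference $\psi(Q)-Q$ vanishes for $Q\le10$, so $|\psi(Q)-Q|\le C(Q-\delta)^2$. Its absolute expectation is thus at most $C/n$. It follows that, up to an error of $L_1$ norm at most $Cn^{-1/2}$,

$$
f(\xi)/c_0-\sqrt n\,\delta\;=\;(1+\delta)S .
$$

For the surrogates, the same computation applies with $Q=\chi^2_\ell/(n\sqrt\ell)$. It shows that $f(Z)/c_0-\sqrt n\,\delta$ is standard normal up to an error of the same size.

The test function $h(y):=c_0^3\cos(y/c_0-\sqrt n\,\delta)$ has $\gamma_1,\gamma_2,\gamma_3\le1$. Uniformly for $t\in[1,2]$, we have $\mathbb E\cos(tS)=e^{-t^2/2}+O(1/n)$. Consequently,

$$
\Delta\ge c_0^3\big(e^{-1/2}-e^{-(1+\delta)^2/2}\big)-Cn^{-1/2}\ge c\,\frac{\sqrt d}n-Cn^{-1/2}. \qquad∎
$$
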